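# A distribution-free strong representation for the maximum likelihood estimator of length-biased and right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Vardi's nonparametric maximum likelihood estimator of a lifetime distribution $F$, with mean $\mu$, from length-biased and right-censored data. For every continuous $F$ and every residual censoring law not concentrated at zero, the estimation error for $(1-F)/\mu$ is an i.i.d. mean plus a remainder of nearly order $n^{-1}$. The weighted supremum of this remainder over the whole support exceeds $Mn^{-1}(\lambda+\log n)\log n$ with probability at most $e^{-\lambda}$, where $M$ is an absolute constant. Under a condition at the origin alone, the estimator of $F$ has a representation with remainder $O(n^{-1}\log^3n)$ a.s. on the whole support. We deduce a strong Gaussian approximation, a Greenwood-type variance formula and a law of the iterated logarithm. We also show that the relative efficiency of the Huang–Qin estimator can be arbitrarily small.

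## 1. Introduction

A prevalent cohort recruits subjects who already have a disease and follows them until failure or censoring. If onsets form a stationary Poisson process, the chance of recruitment is proportional to the lifetime, and the data are length-biased and right-censored (LBRC). A basic tool for analysing an estimator from such data is a strong representation, which writes its error as an i.i.d. mean plus an almost surely small remainder. Results on quantiles, densities and hazard rates then reduce to results on independent sums.

For product-limit (PL) estimators this theory is well developed. Lo and Singh (1986) and Major and Rejtő (1988) treated the Kaplan–Meier estimator, and Stute (1993) treated truncated data. For the estimator of Tsai *et al.* (1987), which allows both truncation and censoring, Gijbels and Wang (1993) obtained a remainder $O(n^{-1}\log n)$ and Zhou and Yip (1999) obtained $O(n^{-1}\log\log n)$.

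These estimators make no use of stationarity. Huang and Qin (2011) recovered some of the lost information by modifying the risk set. Shi, Chen and Zhou (2014) proved a strong representation for that estimator, with remainder $O(n^{-3/4}\log^{3/4}n)$ away from the right endpoint. Fan *et al.* (2020) gave one for a composite PL estimator.

The benchmark for these modifications is the nonparametric maximum likelihood estimator (NPMLE) of Vardi (1989). It is defined implicitly, and its value at any time depends on the entire right tail of the sample. Vardi and Zhang (1992) proved weak convergence under multiplicative censoring, where a subject is censored at entry or not at all. Asgharian *et al.* (2002) and Asgharian and Wolfson (2005) obtained consistency, weak convergence and efficiency for LBRC data, assuming bounded support and an inequality on the censoring law; see also Qin *et al.* (2011). The closest earlier work on rates is that of Asgharian *et al.* (2012), who treat multiplicative censoring and discuss the extension to LBRC data. Their strong approximation requires bounded support and conditions at both endpoints, and its error bound, on the scale of the estimator, is larger than $n^{-3/4}$. They also point out that no explicit form of the limiting covariance is available.

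Here we give the NPMLE a strong representation with remainder of order $n^{-1}$ up to logarithms. The main inequality holds for every sample size, on the whole support, and with a constant that depends on neither the lifetime law nor the censoring law. It therefore covers heavy tails, and follow-up periods that shrink with $n$. The influence function and the covariance are expressed through the solution of one scalar Volterra equation.

The starting point is that the NPMLE is a self-consistent version of the Huang–Qin estimator. Its risk function is a product of two factors, and the likelihood equations are bilinear in them. We show that the product of the errors in the two factors is uniformly $O(n^{-1}\log n)$, even where one of the errors is large. This estimate replaces the operator inversion used in earlier work.

Section 2 contains the notation, the main results and their proofs. The lemmas on which these proofs rest are established in Section 3.

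## 2. Notations and Main Results

Let the lifetime $T^0>0$ have distribution function $F$, survival function $S$ and mean $\mu$. Put $\Lambda=-\log S$ and $\tau=\sup\{t:F(t)<1\}\le\infty$. For a sampled subject, let $A$ be the time from onset to recruitment, $V$ the residual lifetime, and $C\in[0,\infty]$ the residual censoring time, with distribution function $F_C$. We assume the following throughout.

**(B1)** $F$ is continuous and $\mu<\infty$. The sum $A+V$ has law $y\,dF(y)/\mu$, and given $A+V$, the variable $A$ is uniform on $(0,A+V)$.

**(B2)** $C$ is independent of $(A,V)$, and $P(C>0)>0$.

Let $(y_i,\delta_i)$, $1\le i\le n$, be i.i.d. copies of $Y=A+\min(V,C)$ and $\Delta=\mathbf 1(V\le C)$. We identify increasing functions with their measures, and monotonicity is meant in the weak sense. Integrals without limits are over $(0,\tau)$, and TV denotes total variation. Put
$$s=S/\mu,\qquad m=F/\mu,\qquad v(t)=\int_0^tF_C(u)\,du,\qquad w(t)=t-v(t).$$
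Thus $s$ is the density of $A$, and $w(t)=E\min(C,t)$ is positive, increasing and concave for $t>0$. The subdistributions of the uncensored and censored values of $Y$ are
$$dF^u=w\,dm,\qquad dF^c=s\,dv. \tag{2.1}$$
The risk function is $R(t)=P(A\le t\le Y)=w(t)s(t)$. Write $H=F^u+F^c$. Let $F_n^u,F_n^c$ be the empirical subdistributions, and put $\xi^u=F_n^u-F^u$ and $\xi^c=F_n^c-F^c$.

The NPMLE $\hat F_n=1-\hat S_n$ maximizes
$$\prod_{i=1}^n\frac{G\{y_i\}^{\delta_i}\,G[y_i,\infty)^{1-\delta_i}}{\int_0^\infty y\,dG(y)}$$
over distributions $G$ on $(0,\infty)$. It exists and is carried by the $y_i$ (Vardi, 1989). Let $\hat\mu_n$ be its mean, and define
$$\hat m=\hat F_n/\hat\mu_n,\qquad \hat s(t)=\hat m[t,\infty),\qquad \hat v(t)=\int_{(0,t]}\frac{dF_n^c}{\hat s},\qquad \hat w(t)=t-\hat v(t).$$
The two errors mentioned in the introduction are
$$\sigma=\hat s-s,\qquad \omega=\hat w-w.$$
The function $\sigma$ is left-continuous and $\omega$ is right-continuous.

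***Remark 1.*** Lemma 3.1 and the product rule give $\hat s(t)\hat w(t)=\int_0^t\hat s\,du-F_n^c(t)-F_n^u(t-)$. Hence the hazard jump of $\hat F_n$ at an uncensored time $t$ is $1/\{n\hat R(t)\}$, where
$$\hat R(t)=n^{-1}\sum_{j=1}^n\mathbf 1(y_j\ge t)-\int_t^\infty\hat s\,du.$$
This is the Huang–Qin formula, with the survival function of $A$ estimated from $\hat F_n$ itself.

To describe the influence function, put $d\alpha=dm/w$ and $d\beta=dv/s$. Let $g$ be the continuous solution on $[0,\tau)$ of
$$g(t)=1+\int_0^t\Big(\int_0^ug\,d\beta\Big)d\alpha(u),\qquad\text{and put}\qquad \gamma(t)=\int_t^\tau g^{-2}\,d\alpha. \tag{2.2}$$
For $t,y\in(0,\tau)$, define
$$J_t(y)=g(t)g(y)\gamma(t\vee y),\qquad K_t(y)=\mathbf 1(y>t)-\int_0^yJ_t\,d\beta,$$
$$k_t=K_t/w,\qquad h_t=J_t/s,\qquad \zeta_t=k_t-h_t,$$
and
$$D_t(y,\delta)=\delta k_t(y)+(1-\delta)h_t(y)-s(t).$$
By Lemma 3.2 these objects are well defined. The process $D_t(Y,\Delta)$ has mean zero and covariance $J_t(u)-s(t)s(u)$.

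The letter $M$ denotes a positive constant whose value may change from line to line. It is absolute unless we say otherwise.

***Theorem 2.1.*** *For $0<t<\tau$, write*
$$\frac{\hat S_n(t)}{\hat\mu_n}-\frac{S(t)}{\mu}=n^{-1}\sum_{i=1}^nD_t(y_i,\delta_i)+R_{n1}(t).$$
*There is an absolute constant $M$ such that, under (B1) and (B2), for all $n\ge2$ and $\lambda>0$,*
$$P\Big\{\sup_{0<t<\tau}w(t)|R_{n1}(t)|>M\,\frac{(\lambda+\log n)\log n}{n}\Big\}\le e^{-\lambda}.$$
*In particular, the supremum is $O(n^{-1}\log^2n)$ a.s.*

***Proof of Theorem 2.1.*** Put
$$\ell=(\lambda+3\log n+11)/n. \tag{2.3}$$
Let $\mathcal I$ be the partition in Lemma 3.6, and work on the event $\mathcal E$ of Lemma 3.3. Fix $t$ and put $\bar\zeta=w(t)\zeta_t$. Lemma 3.2 gives
$$w(t)R_{n1}(t)=\int\bar\zeta\,\omega\,d\sigma+\int\bar\zeta\,\omega\sigma\,d\Lambda,\qquad \mathrm{TV}(\bar\zeta)\le M,\qquad \int|\bar\zeta|\,d\Lambda\le2.$$
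By Lemma 3.4, the second integral is at most $8\ell$ in modulus.

By Lemma 3.5, $|\int_{[a,u)}\omega\,d\sigma|\le M\ell$ whenever $u\in[a,b]\in\mathcal I$. Integrating by parts on each piece and then using Lemma 3.6, we obtain
$$\Big|\int\bar\zeta\,\omega\,d\sigma\Big|\le M\ell\sum_{I\in\mathcal I}\Big\{\inf_I|\bar\zeta|+\mathrm{TV}_I(\bar\zeta)\Big\}\le M\ell\log n. \tag{2.4}$$
Since $\mathcal E$ does not depend on $t$, the inequality follows. The last assertion follows from the Borel–Cantelli lemma with $\lambda=2\log n$. $\Box$

***Remark 2.*** The weight $w$ plays the role of the censoring weight in the inequality of Bitouzé *et al.* (1999) for the Kaplan–Meier estimator. Here the weight is increasing, so nothing is lost in the right tail.

The factor $n^{-1}$ cannot be improved. Take $S(t)=(1+t)^{-2}$, and let $C$ equal $0$ or $\infty$ with equal probabilities, so that $w(t)=t/2$. By (2.1), the largest observation $y$ is censored with probability at least $1/3$. In that case $\hat v(y)\le y$ forces $\hat m\{y\}\ge1/(ny)$, while the i.i.d. mean is continuous at $t=y$. Hence $\sup w|R_{n1}|\ge1/(4n)$. We do not claim that the logarithmic factors are optimal.

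To pass from $S/\mu$ to $F$ we must estimate $s(0)=1/\mu$, and the weight vanishes at zero. We therefore add a condition at the origin.

**(B3)** For some $\rho\in[1,2]$, $F(u)=O(u^\rho)$ and $F_C(u)=O(u^{2-\rho})$ as $u\downarrow0$. Moreover, $\int_0^1u^{-1}F_C(u)\,du<\infty$.

***Remark 3.*** The integral condition is automatic when $\rho<2$, and it is necessary even for strong consistency. If it fails, then $E\{(1-\Delta)/Y\}=\infty$. Since $\hat s(0)\ge(1-\delta_n)/(ny_n)$, we get $\limsup\hat s(0)=\infty$ a.s., and so $\limsup\hat F_n(t)=1$ for every $t>0$.

Shi, Chen and Zhou (2014) assume $\int_0^bR^{-3}dF^u<\infty$. This is equivalent to $E(T^0)^{-2}<\infty$, and it implies the first part of (B3) with $\rho=2$. The case $\rho=1$ covers all $F$ and $F_C$ with bounded densities near zero. It includes exponential lifetimes, which their condition excludes.

***Theorem 2.2.*** *Under (B1)–(B3), the limit $D_0=\lim_{t\downarrow0}D_t$ exists and has mean zero, and*
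$$\hat F_n(t)-F(t)=\frac{\mu}{n}\sum_{i=1}^n\{S(t)D_0(y_i,\delta_i)-D_t(y_i,\delta_i)\}+R_{n2}(t),$$
*with $\sup_{0\le t<\tau}|R_{n2}(t)|=O(n^{-1}\log^3n)$ a.s.*

***Proof of Theorem 2.2.*** The limit exists by (3.4). The event $\{Y\le t\}$ contributes at most $H(t)/w(t)$ in modulus to $E\{D_t+s(t)\}=s(t)$. This bound tends to zero because $F_C(0)=0$. Monotone convergence on $\{Y>t\}$ then gives $ED_0=0$.

In the rest of this proof, $M$ may depend on $F$ and $F_C$, and all bounds hold a.s. for large $n$. Take $\lambda=2\log n$ in (2.3). Fix $t_0>0$ with $S(t_0)\ge1/2$ and $w(t_0)\ge t_0/2$. Choose $u_0\le u_1$ of the form $2^{-j}t_0$ with
$$u_0\asymp\ell^{1/(3-\rho)},\qquad u_1\asymp\ell^{1/(1+\rho)}.$$
Add to $\mathcal I$ the intervals $(0,u_0]$ and $(0,u_1]$, and the $O(\log n)$ dyadic intervals $[u,2u]$ between $u_0$ and $t_0$. The dyadic intervals are boxes in the sense of Section 3. By (B3), $F^u(u)\le Mu^{1+\rho}$ and $F^c(u)+v(u)\le Mu^{3-\rho}$. Hence the scales (3.6) of $I=[u,2u]$ satisfy
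$$z_I\le M\sqrt{\ell u^{3-\rho}}\quad(u\ge u_0),\qquad x_I\le M\sqrt{\ell u^{\rho-1}}\quad(u\ge u_1). \tag{2.5}$$

*Step 1: a bound for $\omega$.* Theorem 2.1, Lemma 3.2(i) and the Dvoretzky–Kiefer–Wolfowitz inequality give $|\sigma|\le M\sqrt\ell$ on $[t_0,\tau)$. Thus $\hat s$ is bounded below on $(0,t_0]$, and $d\hat v\le M\,dF_n^c$ there. Lemma 3.3(b) gives $|\omega|\le M\ell$ on $(0,u_0]$. Summing the oscillations in Lemma 3.5 yields
$$\sup_{(0,u]}|\omega|\le M\sqrt{\ell u^{3-\rho}},\qquad u_0\le u\le t_0. \tag{2.6}$$
In particular, $|\omega(y)|\le\min(y,Mu_1^2)$ for $y\le u_1$.

*Step 2: the interval $(0,u_1]$.* We have $\hat v(u)/u\le M\int_{(0,u]}y^{-1}dF_n^c$. By (B3) and the strong law, this is at most $1/2$ for $u\le u_1$. Lemma 3.1 then gives $d\hat m\le2y^{-1}dF_n^u$ on $(0,u_1]$.

A theorem of Feller (1946) states that i.i.d. variables $W_i\ge0$ satisfy $\sum_{i\le n}W_i=o(a_n)$ a.s. if $a_n/n\uparrow\infty$ and $\sum P(W_1>a_n)<\infty$. Since $P(\Delta Y^{-1-\rho}>z)\le M/z$, it gives $\int y^{-1-\rho}dF_n^u\le\log^2n$. Consequently
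$$\int_{(0,u_1]}y^{-2}\,dF_n^u\le u_1^{\rho-1}\log^2n.$$
A dyadic decomposition also gives $\int_0^{u_1}\min(1,u_1^2/y)\,dF\le Mu_1^{1+\rho}\log n$. Together with Step 1, these bounds show that
$$\int_{(0,u_1]}\frac{|\omega|}{w}\,d(m+\hat m)\le M\ell\log^2n. \tag{2.7}$$

Since $F_n^u(u_1)\le M\ell$, the Cauchy–Schwarz inequality gives $\hat m(0,u_1]\le M\sqrt\ell\log n$. Also $m(0,u_1]\le M\sqrt\ell$. Adding the oscillations of $\sigma$ over the boxes above $u_1$, we get
$$\sup_{[0,\tau)}|\sigma|\le M\sqrt\ell\,\log n. \tag{2.8}$$

*Step 3: the remainder.* For $t\ge t_0$, Theorem 2.1 bounds $R_{n1}(t)$. For $0<t<t_0$, split the integrals in Lemma 3.2(iii) into three ranges.

- On $(t_0,\tau)$ we have $\zeta_t=\{g(t)/g(t_0)\}\zeta_{t_0}$, and the factor is at most one. The argument for (2.4) bounds the contribution by $M\ell\log n$.
- On a dyadic box $I=[u,2u]$ with $u\ge u_1$, the supremum and variation of $\zeta_t$ are at most $M/u$. By Lemma 3.5, (2.5) and (2.6), the partial integrals of $\omega\,d\sigma$ are at most $M\ell u$. Since also $\Lambda(I)\le Mu$, each box contributes at most $M\ell$.
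- On $(0,u_1)$ we use $|\zeta_t|\le2/w$, (2.7) and (2.8). The contribution is at most $M\ell\log^2n$.

Thus $|R_{n1}|\le M\ell\log^2n$ on $(0,\tau)$, and also at zero by passing to the limit. Finally,
$$\hat F_n(t)-F(t)=\frac{S(t)\sigma(0)-\sigma(t+)}{\mu^{-1}+\sigma(0)},$$
and (2.8) completes the proof. $\Box$

Our first application needs no condition at the origin.

***Corollary 2.1.*** *Under (B1) and (B2), the sample can be constructed together with i.i.d. centred Gaussian processes $G_i$, with covariance $J_t(u)-s(t)s(u)$, so that*
$$\sup_{0<t<\tau}w(t)\Big|n\Big\{\frac{\hat S_n(t)}{\hat\mu_n}-\frac{S(t)}\mu\Big\}-\sum_{i=1}^nG_i(t)\Big|=O(\log^2n)\quad a.s.$$

***Proof of Corollary 2.1.*** By Komlós *et al.* (1975), the centred empirical counting process of the variables $(2\delta_i-1)y_i$ can be approximated uniformly, within $O(\log^2n)$ a.s., by partial sums of i.i.d. time-changed Brownian bridges. By Lemma 3.2(i), $w(t)D_t$ is a function of $(2\delta-1)y$ with variation at most $M$. Integrate by parts and apply Theorem 2.1. $\Box$

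***Corollary 2.2.*** *Assume (B1)–(B3) and $E(1/T^0)<\infty$; the latter is automatic if $\rho>1$. Then, in $\ell^\infty[0,\tau)$,*
$$\sqrt n(\hat F_n-F)\ \Rightarrow\ \mu\{S(\cdot)B(\gamma(0))-g(\cdot)B(\gamma(\cdot))\},$$
*where $B$ is a standard Brownian motion. The variance of the limit,*
$$d^2(t)=\mu^2\big[\{g(t)-S(t)\}^2\gamma(t)+S^2(t)\{\gamma(0)-\gamma(t)\}\big],$$
*attains the information bound even for known $F_C$. Moreover,*
$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}\sup_{t<\tau}|\hat F_n(t)-F(t)|=\sup_{t<\tau}d(t)\quad a.s.$$

***Proof of Corollary 2.2.*** The moment condition gives $E\{\Delta/w^2(Y)\}=\alpha(0,\tau)<\infty$. The variations of the $K_t$ are uniformly bounded. So are those of the $h_t$, because $h_t\le\alpha(t,\tau)/s(t)\le\mu\,\alpha(0,\tau)$.

Hence the functions $D_t+s(t)$ lie in a multiple of the closed symmetric convex hull of the two VC classes $\{\delta\mathbf 1(y>u)/w(y)\}_u$ and $\{(1-\delta)\mathbf 1(y>u)\}_u$. They form a Donsker class with a square-integrable envelope (van der Vaart and Wellner, 1996, Sections 2.6 and 2.10). Such a class obeys the compact law of the iterated logarithm (Dudley and Philipp, 1983). Theorem 2.2 transfers both limit theorems to $\hat F_n$.

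The covariance and efficiency follow from Lemma 3.2(ii), extended to $t=0$ by dominated convergence. The terms $s(t)s(u)$ cancel because $S(t)s(0)=s(t)$. $\Box$

The variance formula lets us measure how much the Huang–Qin estimator can lose.

***Corollary 2.3.*** *Let $F$ have a bounded density that vanishes on $[0,a_0]$ for some $a_0>0$. Fix $t$ with $0<F(t)<1$, and let $C$ be uniform on $[\varepsilon/2,\varepsilon]$. As $\varepsilon\downarrow0$, $d^2(t)=O(\varepsilon^{-1/2})$, whereas the asymptotic variance of the Huang–Qin estimator at $t$ is at least a positive constant times $\varepsilon^{-1}$.*

***Proof of Corollary 2.3.*** Let $I=[t,t+\sqrt\varepsilon]$. Since $0\le K_t\le1$ to the right of $t$, Lemma 3.2(i) gives
$$J_t(t)\le\alpha(I)+J_t(t+\sqrt\varepsilon)\le\alpha(I)+1/\beta(I)=O(\varepsilon^{-1/2}).$$
The same bound holds at zero, and $d^2(t)\le2\mu^2\{J_t(t)+J_0(0)\}$.

Put $\tilde V=\min(V,C)$, $L(u)=P(A\ge u)+P(\tilde V\ge u)$ and $Q(u)=P(A\le u)+P(\tilde V\le u,\Delta=1)$. The Huang–Qin estimator has asymptotic variance $S^2(t)E\psi^2$ (Huang and Qin, 2011; Shi, Chen and Zhou, 2014, Theorem 2.2), where
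$$\psi=\int_0^t\frac{\mathbf 1(Y\ge u)-P(A>u)\{1+\phi(u)\}}{R^2(u)}\,dF^u(u)-\frac{\Delta\mathbf 1(Y\le t)}{R(Y)},$$
$$\phi(u)=\int_0^u\frac{\mathbf 1(A\ge r)+\mathbf 1(\tilde V\ge r)}{L^2(r)}\,dQ(r)-\frac{\mathbf 1(A\le u)}{L(A)}-\frac{\Delta\mathbf 1(\tilde V\le u)}{L(\tilde V)}.$$
Let $2\varepsilon<a_0$. The event $\{A\le\varepsilon/2\}$ has probability $\varepsilon/(2\mu)$. On it, $\Delta=0$, $Y<a_0$, and $\phi(u)=-1/2+O(\varepsilon)$ uniformly in $u\ge a_0$. Since $R^{-2}dF^u\ge dm/(\varepsilon s^2)$, on this event $|\psi|$ is at least a positive constant times $\varepsilon^{-1}$. $\Box$

## 3. Some Lemmas and their proofs

The first lemma puts Vardi's likelihood equations in a form parallel to (2.1).

***Lemma 3.1.*** *We have*
$$\hat w\ge0,\qquad dF_n^u=\hat w\,d\hat m,\qquad dF_n^c=\hat s\,d\hat v. \tag{3.1}$$

***Proof of Lemma 3.1.*** For a finite measure $\nu$ on $(0,\infty)$ with first moment $\bar\nu$, let
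$$\mathcal L(\nu)=\int\log\nu\{y\}\,dF_n^u+\int\log\nu[y,\infty)\,dF_n^c.$$
The measure $\hat m$ has first moment one and maximizes the scale-invariant function $\mathcal L(\nu)-\log\bar\nu$. Since $\log u\le u-1$, it also maximizes $\mathcal L(\nu)-\bar\nu$.

The derivative of the latter function in the direction of a unit mass at $t$ is $F_n^u\{t\}/\hat m\{t\}-\hat w(t)$, with $0/0=0$. This derivative is nonpositive, and it is zero if $\hat m\{t\}>0$. The first two assertions follow. The third is the definition of $\hat v$. $\Box$

We have $d\sigma=dm-d\hat m$ and $d\omega=dv-d\hat v$. Subtracting (2.1) from (3.1) gives
$$d\xi^u=\omega\,d\hat m-w\,d\sigma,\qquad d\xi^c=\sigma\,d\hat v-s\,d\omega. \tag{3.2}$$
With our continuity conventions, the product rule reads
$$(\omega\sigma)(b)-(\omega\sigma)(a)=\int_{[a,b)}\omega\,d\sigma+\int_{(a,b]}\sigma\,d\omega. \tag{3.3}$$
Moreover, $|\omega(t)|\le t$, and $\sigma=-s$ beyond the largest observation. Hence $\omega(0+)=\sigma(\tau-)=0$, and $\omega\sigma$ vanishes at both ends of $(0,\tau)$.

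Part (iii) of the next lemma is related to the identity of van der Laan (1995). His identity evaluates the influence function at the estimator, whereas ours evaluates it at the true law.

***Lemma 3.2.*** *Equation (2.2) has a unique continuous solution, and the following hold for $t,u\in(0,\tau)$.*

*(i) We have $J_t(y)=\int_y^\tau K_t\,d\alpha$ and $dh_t=-\zeta_t\,d\Lambda$. The functions $|K_t|,J_t,|k_t|,h_t$ increase on $(0,t]$ and decrease on $(t,\tau)$. On $(0,t]$ we have $K_t\le0$, and on $(t,\tau)$ we have $0\le h_t\le k_t$. Everywhere,*
$$|K_t|\le1,\qquad \max\{|k_t(y)|,h_t(y)\}\le1/w(t\vee y).$$

*(ii) We have $ED_t=0$ and $ED_tD_u=J_t(u)-s(t)s(u)$. The function $D_t$ is the efficient influence function for $s(t)$ when $F_C$ is known.*

*(iii) We have $R_{n1}(t)=\int\zeta_t\,\omega\,d\sigma+\int\zeta_t\,\omega\sigma\,d\Lambda$.*

***Proof of Lemma 3.2.*** Since $v/w$ increases,
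$$r(t):=\int_0^t\beta(0,u]\,d\alpha(u)\le\Lambda(t)v(t)/w(t)<\infty.$$
The $j$th term of the Picard series for (2.2) is at most $r(t)^j/j!$. This gives existence and uniqueness, and shows that $g\ge1$ is increasing.

(i) Put $g^*(y)=\int_0^yg\,d\beta$, $\eta=g\gamma$ and $\theta=1/g-g^*\gamma$. Direct differentiation gives
$$dg=g^*d\alpha,\qquad d\eta=-\theta\,d\alpha,\qquad d\theta=-\eta\,d\beta,\qquad g\theta+g^*\eta=1.$$
We have $\theta\ge0$, because $g^*(y)\gamma(y)\le\int_y^\tau g^{-2}dg\le1/g(y)$. Also $g(y)\eta(y)\le\alpha(y,\tau)\le s(y)/w(y)$, so $\eta(\tau-)=0$. It follows that
$$(K_t,J_t)=\eta(t)\,(-g^*,g)\ \text{ on }(0,t],\qquad (K_t,J_t)=g(t)\,(\theta,\eta)\ \text{ on }(t,\tau). \tag{3.4}$$
This proves the assertions about $K_t$ and $J_t$. Differentiating $sh_t=\int_{\cdot}^\tau k_t\,dm$ gives $dh_t=-\zeta_t\,d\Lambda$.

On $(t,\tau)$, the function $k_t$ decreases and $h_t(y)$ is its $m$-average over $(y,\tau)$. Thus $h_t\le k_t\le1/w$ there, and $h_t$ decreases. On $(0,t]$, $h_t=J_t/s$ increases, so $|K_t(y)|=\int_0^yh_tF_C\,du$ is convex. Since $w$ is concave and both functions vanish at zero, their ratio $|k_t|$ increases. The stated bounds follow.

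(ii) For a finite signed measure $\nu$ on $(0,\tau)$, the definition of $K_t$ and Fubini's theorem give
$$\nu(t,\tau)=\int K_t\,d\nu+\int h_t(y)\,\nu[y,\tau)\,dv(y). \tag{3.5}$$
Taking $\nu=m$ shows that $ED_t=0$. Taking $d\nu=k_u\,dm$ gives $J_u(t)=\int k_tk_u\,dF^u+\int h_th_u\,dF^c$, which is the covariance formula.

Let $e$ be bounded with $\int ye\,dm=0$. The path $(1+\varepsilon e)\,dm$ has score $\Delta e(Y)+(1-\Delta)\int_Y^\tau e\,dm/s(Y)$. By (3.5), the inner product of this score with $D_t$ is $\int_t^\tau e\,dm$, the derivative of $s(t)$ along the path. The function $D_t$ is itself such a score, with $e=k_t-s(t)$. Hence it is the efficient influence function.

(iii) Take $\nu=\hat m-m$ in (3.5), and apply Fubini's theorem to the first identity in (i). This gives, respectively,
$$\sigma(t+)=-\int k_tw\,d\sigma+\int h_t\sigma\,dv,\qquad \int k_t\omega\,dm=\int h_ts\,d\omega.$$
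Combining these with (3.2), we find
$$n^{-1}\sum_{i=1}^nD_t(y_i,\delta_i)=\int k_t\,d\xi^u+\int h_t\,d\xi^c=\sigma(t+)-\int k_t\omega\,d\sigma-\int h_t\sigma\,d\omega.$$
By (3.3), $\int h_t\sigma\,d\omega=-\int h_t\omega\,d\sigma-\int\omega\sigma\,dh_t$. This proves (iii). $\Box$

We next collect the probability estimates. Let $\ell$ be as in (2.3). For an interval $I$, put $p_I=F^u(I)+\ell$ and $q_I=F^c(I)+\ell$. Call $I=[a,b]\subset(0,\tau)$ a *box* if $w(b)\le2w(a)$ and $s(a)\le2s(b)$. For a box, define
$$x_I=\frac{\sqrt{\ell p_I}}{w(a)},\qquad z_I=\frac{\sqrt{\ell q_I}}{s(b)},\qquad X(u)=\int_{[a,u)}\frac{d\xi^u}w,\qquad Z(u)=\int_{(a,u]}\frac{d\xi^c}s. \tag{3.6}$$

***Lemma 3.3.*** *Let $\mathcal I$ be a nonrandom family of at most $3n$ intervals. There is an event $\mathcal E$ of probability at least $1-e^{-\lambda}$ on which the following hold.*

*(a) For every interval $I\subset(0,\tau)$, with or without its endpoints, and every $c\ne0$,*
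$$\omega/c\ge1\text{ on }I\ \Longrightarrow\ c\int_Id\sigma\ge-\ell,\qquad\quad \sigma/c\ge1\text{ on }I\ \Longrightarrow\ c\int_Id\omega\ge-\ell.$$

*(b) For every $I\in\mathcal I$, $F_n^u(I)\le3p_I$ and $F_n^c(I)\le3q_I$.*

*(c) For every box $I=[a,b]\in\mathcal I$ and every $u\in I$,*
$$|X(u)|\le2x_I,\qquad |Z(u)|\le2z_I,\qquad \Big|\int_{[a,u)}Z\,dX\Big|\le4x_Iz_I.$$

***Proof of Lemma 3.3.*** (a) For $c>0$, let $f=\mathbf 1_I\,c/(w+c)$. For $c<0$, let $f=\mathbf 1_I\min(|c|/w,1)$. In each case $f$ is a product of three $[0,1]$-valued factors, indexed monotonically by $c$ and by the two endpoints of $I$. The $F^u$-integral of each factor is continuous in its index, so each factor needs at most $n$ brackets of $L^1(F^u)$-size $1/n$. Each of the two classes is therefore covered by at most $n^3$ brackets $[f^-,f^+]$ of size $3/n$, with values in $[0,1]$.

For any function $e$, we have $E\exp(n\int e\,dF_n^u)\le\exp\{n\int(\exp e-1)\,dF^u\}$. Also $\exp\{-u/(1-u)\}\le1-u$ on $[0,1]$. By Markov's inequality, each of the bounds
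$$\int f^+dF_n^u\le\int(e^{f^+}-1)\,dF^u+\ell-\frac9n,\qquad \int\frac{f^-}{1-f^-}\,dF_n^u\ge\int f^-dF^u-\ell+\frac9n$$
fails with probability at most $e^{9-n\ell}$. Impose the first for all brackets with $c>0$ and the second for all brackets with $c<0$. On $[0,1]$, the function $e^u-1$ is 3-Lipschitz and at most $u/(1-u)$. We therefore obtain, for either sign of $c$,
$$\int_I\frac{c}{w+c}\,dF_n^u\le c\,m(I)+\ell\qquad\text{whenever }w+c\ge0\text{ on }I. \tag{3.7}$$

Suppose that $\omega/c\ge1$ on $I$. Then $\hat w\ge w+c$ if $c>0$, and $0\le\hat w\le w+c$ if $c<0$. In both cases (3.1) shows that $c\,\hat m(I)$ is at most the left side of (3.7). This proves the first implication. The second is proved in the same way, with $(s,v,F^c)$ in place of $(w,m,F^u)$. The total exceptional probability is at most $4n^3e^{9-n\ell}$.

(b), (c) First replace the sample size by an independent Poisson variable with mean $n$, keeping the normalization $1/n$. Then $nF_n^u$ and $nF_n^c$ are independent Poisson processes. For nonrandom $|f|\le1$ and $0<\vartheta\le1$, the maximal inequality for the exponential martingale gives
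$$P\Big\{\sup_{u\in I}\Big|\int_a^uf\,d\xi^u\Big|>\vartheta F^u(I)+\ell/\vartheta\Big\}\le2e^{-n\ell}.$$
With $\vartheta=\sqrt{\ell/p_I}$, the threshold is at most $2\sqrt{\ell p_I}$. The analogous bound holds for $\xi^c$.

Apply these bounds with $f=1$ for both processes, with $f=w(a)/w$ for $\xi^u$, and with $f=s(b)/s$ for $\xi^c$. Conditionally on $F_n^c$, apply the bound for $\xi^u$ also with $f=w(a)Z/(w\sup_I|Z|)$. This gives (b) and (c) outside an event of probability at most $30ne^{-n\ell}$.

The Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$. Conditioning on that event, the total exceptional probability for (a)–(c) is at most
$$(4e^9n^3+30en^{3/2})e^{-n\ell}\le e^{-\lambda}.\qquad\Box$$

The next lemma is the central estimate. Two large errors of the same sign sustain each other forwards in time, and two of opposite signs do so backwards. The boundary values rule out both possibilities.

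***Lemma 3.4.*** *On $\mathcal E$, $|\omega(t)\sigma(t)|\le4\ell$ for all $t\in(0,\tau)$. The same bound holds for $\omega(t)\sigma(t+)$ and $\omega(t-)\sigma(t)$.*

***Proof of Lemma 3.4.*** Suppose that $\omega(t)=2c_1$ and $\sigma(t)=2c_2$ with $|c_1c_2|>\ell$. Call $u$ *good* if $\omega(u)/c_1\ge1$ and $\sigma(u)/c_2\ge1$.

Let $c_1c_2>0$, and let $T$ be the supremum of those $u<\tau$ for which all points of $[t,u]$ are good. Suppose that $T<\tau$. Apply Lemma 3.3(a) successively to $[t,T)$, $(t,T]$ and $[t,T]$, with $c=c_1,c_2,c_1$. Dividing by $c_1c_2$, we find in turn that
$$\sigma(T)/c_2,\qquad \omega(T)/c_1,\qquad \sigma(T+)/c_2$$
are at least $2-\ell/|c_1c_2|>1$. Each conclusion supplies the hypothesis at $T$ for the next step. Since $\omega$ is right-continuous, the good interval extends beyond $T$, which is impossible. Thus $T=\tau$, contradicting $\sigma(\tau-)=0$.

Now let $c_1c_2<0$, and let $T$ be the infimum of those $u>0$ for which all points of $[u,t]$ are good. If $T>0$, apply Lemma 3.3(a) successively to $(T,t]$, $[T,t)$ and $[T,t]$, with $c=c_2,c_1,c_2$. This shows that $\omega(T)/c_1$, $\sigma(T)/c_2$ and $\omega(T-)/c_1$ exceed one. Since $\sigma$ is left-continuous, the good interval extends below $T$. Thus $T=0$, contradicting $\omega(0+)=0$.

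The last assertion follows by taking one-sided limits. $\Box$

***Lemma 3.5.*** *On $\mathcal E$, for every box $I=[a,b]\in\mathcal I$ and every $u\in I$,*
$$\operatorname{osc}_I\sigma\le Mx_I,\qquad \operatorname{osc}_I\omega\le Mz_I, \tag{3.8}$$
$$\Big|\int_{[a,u)}\{\omega-\omega(a)\}\,d\sigma\Big|\le Mx_Iz_I(1+x_Iz_I/\ell). \tag{3.9}$$
*If $I=[a,b]\in\mathcal I$ is a box with $\alpha(I)\beta(I)\le1$, or any interval with $H(I)\le1/n$, then*
$$\sup_{u\in I}\Big|\int_{[a,u)}\omega\,d\sigma\Big|\le M\ell. \tag{3.10}$$

***Proof of Lemma 3.5.*** We omit the subscript $I$. By (3.2),
$$d\sigma=dU_1-dX,\qquad d\omega=dU_2-dZ,$$
where $U_1(u)=\int_{[a,u)}\omega\,d\hat m/w$ and $U_2(u)=\int_{(a,u]}\sigma\,d\hat v/s$.

*Proof of (3.8).* Let $O=\operatorname{osc}_I\sigma$ and fix $u<u'$ in $I$. Consider the points $y\in[u,u')$ at which $|\omega(y)|>\ell/(4x)$. By Lemma 3.4, $|\sigma(y)|$ and $|\sigma(y+)|$ are at most $16x$ at these points. Hence the smallest interval containing them has $d\sigma$-measure at most $32x$ in modulus.

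The rest of $[u,u')$ consists of at most two intervals, on which $|\omega|\le\ell/(4x)$. Since $\hat m[a,b)\le m(I)+O\le p/w(a)+O$, we obtain
$$O\le32x+8x+\frac{\ell}{4xw(a)}\Big\{\frac p{w(a)}+O\Big\}\le40x+\frac x4+\frac O4.$$
Thus $O\le Mx$. Interchanging the roles of $\sigma$ and $\omega$, and using intervals $(u,u']$, gives the second bound. We have also shown that
$$\hat m[a,b)\le Mp/w(a),\qquad \hat v(a,b]\le Mq/s(b). \tag{3.11}$$

*Proof of (3.9).* If $\omega$ has constant sign on $I$, then $U_1$ is monotone and $\mathrm{TV}(U_1)\le O+2x$. Otherwise $|\omega|\le Mz$ on $I$, and (3.11) gives $\mathrm{TV}(U_1)\le Mzx^2/\ell$. The same reasoning applies to $U_2$. Therefore
$$\mathrm{TV}(U_1)\le Mx(1+xz/\ell),\qquad \mathrm{TV}(U_2)\le Mz(1+xz/\ell).$$
With all integrals over $[a,u)$, write
$$\int\{\omega-\omega(a)\}\,d\sigma=\int\{\omega-\omega(a)\}\,dU_1-\int U_2\,dX+\int Z\,dX.$$
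Use (3.8) for the first term, integration by parts for the second, and Lemma 3.3(c) for the third.

*Proof of (3.10) for a box.* Every box satisfies
$$m(I)\le s(b),\quad F^u(I)\le2w(a)s(b),\quad F^u(I)\le4w^2(a)\alpha(I),\quad F^c(I)\le4s^2(b)\beta(I). \tag{3.12}$$

Suppose first that $F^u(I)>\ell$. Then
$$pq\le2F^u(I)\{F^c(I)+F^u(I)\}\le40w^2(a)s^2(b),$$
so $xz\le M\ell$. In view of (3.9), it remains to bound $|\omega(a)\{\sigma(u)-\sigma(a)\}|$. If $|\omega(a)|\le2\operatorname{osc}_I\omega$, this is at most $Mxz$. Otherwise $|\omega(a)|\le2|\omega(u)|$, and Lemma 3.4 bounds it by $12\ell$.

Suppose next that $F^u(I)\le\ell$. Since $|\omega|\le\hat w+w$, equations (3.1) and (3.11) and Lemma 3.3(b) give $\int_{[a,b)}|\omega|\,d\hat m\le M\ell$. Put $c=\inf_I|\omega|$. By this bound and Lemma 3.4,
$$c\,m(I)=c\,\hat m[a,b)+c\{\sigma(b)-\sigma(a)\}\le M\ell.$$
The Cauchy–Schwarz inequality gives $m(I)^2\le F^u(I)\alpha(I)$, so (3.12) yields $z^2m(I)^2\le5\ell^2$. Hence $\int_I|\omega|\,dm\le(c+Mz)m(I)\le M\ell$, and (3.10) follows.

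*Proof of (3.10) when $H(I)\le1/n$.* Expand the products $(\hat w-w)(dm-d\hat m)$ and $(\hat s-s)(dv-d\hat v)$, and discard the nonnegative terms. This gives
$$\omega\,d\sigma\ge-dF^u-dF_n^u,\qquad \sigma\,d\omega\ge-dF^c-dF_n^c.$$
By Lemma 3.3(b), both $\int_{[a,u)}\omega\,d\sigma$ and $\int_{(a,u]}\sigma\,d\omega$ are at least $-M\ell$. By (3.3) and Lemma 3.4, their sum is at most $8\ell$. $\Box$

The support may contain many intervals of the two kinds in (3.10). The last lemma shows that, for each $t$, their total weight is only logarithmic.

***Lemma 3.6.*** *For $n\ge2$, there is a nonrandom partition $\mathcal I$ of $(0,\tau)$ into at most $n+1$ intervals, overlapping only at endpoints, with two properties. Each piece satisfies $H(I)\le1/n$ or is a box with $\alpha(I)\beta(I)\le1$. Moreover,*
$$\sup_{0<t<\tau}\ w(t)\sum_{I\in\mathcal I}\inf_I|\zeta_t|\le M\log n.$$

***Proof of Lemma 3.6.*** Starting from zero, choose each piece as long as possible subject to being of one of the two allowed kinds. Since $H$ is continuous, every piece except the last has $H(I)\ge1/n$. Thus there are at most $n+1$ pieces.

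Fix $t$, omit it from subscripts, and put $\bar\zeta=w(t)\zeta$. By Lemma 3.2(i),
$$|\bar\zeta|\le2,\qquad \mathrm{TV}(\bar\zeta)\le M,\qquad \int|\bar\zeta|\,d\Lambda=w(t)\,\mathrm{TV}(h)\le2. \tag{3.13}$$
We may discard the first piece, the last piece, and the at most two pieces containing $t$. By maximality, each remaining piece $I=[a,b]$ is of one of the following types:

1. $s(a)\ge2s(b)$;
2. $s(a)<2s(b)$ and $w(b)\ge2w(a)$;
3. neither of these holds, and $\alpha(I)\beta(I)\ge1$.

A piece of type 1 has $\Lambda(I)\ge\log2$. By (3.13), these pieces contribute at most $M$ in total.

Group the other pieces by the integer $i\ge0$ for which $2^{-i-1}<S(a)\le2^{-i}$. Group $i$ lies in $B_i=\{y:2^{-i-2}\le S(y)\le2^{-i}\}$. These intervals have bounded overlap and $\Lambda(B_i)=2\log2$. Therefore
$$\sum_i\sup_{B_i}|\bar\zeta|\le\sum_i\Big\{\int_{B_i}|\bar\zeta|\,d\Lambda+\mathrm{TV}_{B_i}(\bar\zeta)\Big\}\le M.$$
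It now suffices to show that, in each group, all but $M\log n$ pieces have $\inf_I|\bar\zeta|\le1/n$.

Fix a group and put $s_*=2^{-i}/\mu$. Its pieces satisfy $1/n\le H(I)\le s_*b$ and $bs_*/4\le bs(b)\le1$. Hence
$$1/(ns_*)\le b\le4/s_*. \tag{3.14}$$
A piece of type 2 has $b\ge2a$, by concavity of $w$. Thus the group contains at most $M\log n$ such pieces.

A piece of type 3 is a box, and
$$1\le\alpha(I)\beta(I)\le\frac{m(I)}{w(a)}\,\frac{F^c(I)}{s^2(b)}\le\frac{F^c(I)}{w(a)s(b)}.$$
By (3.12), $F^u(I)\le2F^c(I)$, so $F^c(I)\ge1/(3n)$. Since $d\beta=s^{-2}dF^c$, it follows that
$$\beta(0,y]\le16/s_*^2\le48n\,\beta(I)\qquad\text{for all }y\in B_i. \tag{3.15}$$

Number the type 3 pieces of the group on one side of $t$ as $I_1,I_2,\dots$, moving away from $t$. Let $e_j'$ be the endpoint of $I_j$ nearer to $t$, and let $e_j$ be the other endpoint. Lemma 3.2(i) gives
$$J(e_j')\ge J(e_j)+|K(e_j)|\alpha(I_j),\qquad |K(e_j')|\ge|K(e_j)|+J(e_j)\beta(I_j).$$
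Put $\Pi=|K|J$. Multiplying these inequalities and using $\alpha(I_j)\beta(I_j)\ge1$, we get
$$\Pi(e_j')\ge2\Pi(e_j)+K^2(e_j)\alpha(I_j)+J^2(e_j)\beta(I_j)\ge4\Pi(e_j).$$
Since $\Pi$ decreases away from $t$, for $j\ge2$ we have
$$K^2(e_j)\alpha(I_j)+J^2(e_j)\beta(I_j)\le4^{2-j}\,\Pi(e_1). \tag{3.16}$$

*To the right of $t$,* the bound $K\le1$ gives $\Pi(e_1)\le1/\beta(I_1)$. By (3.15) and (3.16),
$$\bar\zeta^2(e_j)\le K^2(e_j)\le4^{2-j}\beta(I_j)/\beta(I_1)\le48n\,4^{2-j}.$$

*To the left of $t$,* we have $|K(y)|\le J(y)\beta(0,y]$. Hence (3.15) and (3.16) give
$$r_j:=J(e_j)/J(e_1)\le\sqrt{48n}\;2^{2-j}.$$
Since $s(e_j)\ge s(e_1)$, it follows that $w(t)h(e_j)\le r_j$. Also,
$$|K(e_j)|\le48n\,r_jJ(e_1)\beta(I_1)\le48n\,r_j|K(e_1')|.$$
By concavity and (3.14), $w(e_1')/w(e_j)\le2e_1'/e_j'\le8n$. Thus $w(t)|k(e_j)|\le384n^2r_j$.

On both sides, therefore, $|\bar\zeta(e_j)|\le Mn^{5/2}2^{-j}$. This is at most $1/n$ once $j>M\log n$, which completes the proof. $\Box$
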